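# A Scaling Law for Pre-training in Adaptive Linear Quadratic Control on Low-Dimensional Families of Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the regret of adaptive linear quadratic control decreases with the number $H$ of systems used for pre-training. The systems are drawn from an arbitrary distribution on an unknown $d$-dimensional family of smoothness $\beta\ge1$. They have $n$ states, Gaussian noise, invertible state matrices and input matrices of full column rank, and they lie in a known compact set with a common stabilizing controller. Given one excited trajectory of length $T$ from each, the minimax regret over $T$ steps on a new system is, up to logarithmic factors and an additive constant,
$$1+\sqrt T\,\min\{1,\;T^{d/(4\beta)}/H\}^{\min\{1,\,2\beta/d\}}.$$
We prove this in two settings. In the first, $d\le n-2$, the state cost matrix is drawn independently from a bounded density, and no closed-loop excitation condition is imposed. In the second, the cost is fixed, the family satisfies an excitation condition, and $2\beta\le d\le n^2$.

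Two further results underlie the law. First, a condition on pairs of systems characterizes all achievable system-dependent regret bounds, up to a factor $\log^2T$. Second, any model set of dimension $d<n$, at any unknown distance $\delta$ from the true system, yields regret $\tilde O(\min\{1+\delta^2T,\sqrt T\})$ with high probability over the random cost. This guarantee can fail for every learner when $d=n$, and it cannot hold uniformly over systems for a fixed cost.

## 1 Introduction

A controller that has been trained on many related systems should adapt quickly to a new one. We ask how many systems this takes. Lee, Rantzer and Matni (2024) studied the benefit of pre-training for the adaptive linear quadratic regulator (LQR), in which a learner controls an unknown system
$$x_{t+1}=A^\star x_t+B^\star u_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}$$
They represent the outcome of pre-training by a linear basis for the dynamics with a small error $\delta$. When the initial and optimal controllers excite this basis, they obtain regret of order $\log^2T+\delta^2T$. Learning from scratch costs order $\sqrt T$.

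Three obstacles separate that bound from an answer to our question. Physical parameters enter the dynamics nonlinearly, so the error of a small linear basis need not vanish as more systems are observed. The excitation condition involves the unknown optimal controller. Finally, the learner does not know how well its model describes the new system, and misplaced trust can cause linear regret. We address these obstacles and determine the resulting minimax rate in the two settings described above.

### 1.1 Related Work

**Nonasymptotic adaptive LQR.** Abbasi-Yadkori and Szepesvári (2011) obtained $\tilde O(\sqrt T)$ regret. Simchowitz and Foster (2020) and Ziemann and Sandberg (2025) proved lower bounds of this order, using perturbations that optimal feedback cannot detect (see also Polderman, 1986). We use the same perturbations. Cassel et al. (2020) and Jedra and Proutiere (2022) obtained polylogarithmic regret in cases where one dynamics matrix is known.

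Liu (2026a,b) classified minimax rates on known affine families, in the latter paper through a two-point comparison of information and controller mismatch. Vignola et al. (2026) proved $O(\log^2T)$ regret under an identifiability condition, with an elliptical potential argument similar to one step of ours. These results take a correct model family as given. Our pair condition is related to Liu's comparison, but it applies to bounds that vary arbitrarily from system to system. This is what lets us treat learned and incorrect models.

**Multi-task learning.** Zhang et al. (2024) analyze the estimation of a shared linear representation. Lee, Toso et al. (2024) let $H$ agents learn an exactly shared linear basis online, and obtain regret $\tilde O(\sqrt{T/H})$ per agent under an excitation condition. That protocol differs from our offline one, so the rates are not directly comparable. Rimon et al. (2022) give upper bounds for meta reinforcement learning that depend on the dimension of the task distribution.

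**Adaptation and generic projections.** Tradeoffs between guarantees at different instances appear in Brown and Low (1996) and Lattimore (2015). Our selection rule is in the spirit of Lepski (1990). Our treatment of random costs adapts covering arguments from embedding theory (Olson and Robinson, 2010; Barański et al., 2020) to the Riccati equation. Kannan et al. (2018) show that random perturbations can replace exploration in contextual bandits.

### 1.2 Contributions

All results assume Gaussian noise and a known compact set of systems with a common stabilizing controller. The last three items also assume invertible $A$ and full column rank $B$.

- We characterize the achievable system-dependent regret bounds up to a factor $\log^2T$ (Theorem 1).
- For a fixed cost and a model set satisfying an excitation condition, we determine the price of unknown misspecification. Polylogarithmic regret on the model forces nearly linear regret on some nearby systems (Theorem 2).
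- For a random cost and a model set of dimension below $n$, the excitation condition and the linear term can both be removed. The dimension threshold is sharp (Theorem 3).
- We prove the scaling law for random costs with $d\le n-2$, and for fixed costs with excitation and $2\beta\le d\le n^2$ (Theorem 4).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A system is $\Theta=[A\ \ B]$, and distances between systems use $\|\cdot\|_F$. Throughout, $T\ge3$.

The constants $c,C>0$ may change from line to line. They may depend on the fixed quantities $\mathcal X,K_0,\mathcal Q,d,\Lambda,\alpha,\beta,F$ and the density bound introduced below, and hence on the dimensions. They do not depend on $T$, $H$, the realized cost, the true system or the learner.

## 2 Problem Formulation

### 2.1 System model

In (1), $x_1=0$ and the $w_t$ are independent $\mathcal N(0,I)$ vectors.

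**Assumption 1.** The true system $\Theta^\star$ belongs to a known compact set $\mathcal X$ with nonempty interior. A known gain $K_0$ stabilizes every system in $\mathcal X$.

**Assumption 2.** Every $[A\ \ B]\in\mathcal X$ has $A$ invertible and $B$ of full column rank.

A *model set* is a nonempty compact set $\mathcal S\subseteq\mathcal X$. Its *misspecification* at $\Theta$ is $\delta(\Theta)=\operatorname{dist}(\Theta,\mathcal S)$. We say that $\mathcal S$ has *dimension $d$*, with constant $\Lambda$, if for all $0<r\le R$ its intersection with any ball of radius $R$ can be covered by $\Lambda(R/r)^d$ balls of radius $r$. The part of $\mathcal X$ spanned by $d$ basis matrices is an example.

For pre-training, fix an integer $d\ge1$, a smoothness $\beta\ge1$ and a constant $F$. Let $\mathfrak F$ be the class of maps $f:[0,1]^d\to\mathcal X$ with Hölder norm $\|f\|_{C^\beta}\le F$ that satisfy
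$$\|f(y)-f(y')\|_F\ge\|y-y'\|/F.$$
For integer $\beta$, the Hölder norm requires Lipschitz derivatives of order $\beta-1$. These maps are bi-Lipschitz, so their images have dimension $d$ with a common constant $\Lambda$.

The systems $\Theta^{(1)},\dots,\Theta^{(H)},\Theta^\star$ are drawn independently from an unknown distribution $\mu$ on the image of an unknown $f\in\mathfrak F$. For each $i\le H$, the learner observes $T$ transitions of $\Theta^{(i)}$ under $u_t=K_0x_t+g_t$, with independent $g_t\sim\mathcal N(0,I)$. It then controls $\Theta^\star$. It knows the class $\mathfrak F$, but never observes the coordinates $y$.

### 2.2 Learning objective

The stage cost is $c_t=x_t^\top Qx_t+\|u_t\|^2$. The learner knows $Q$, which belongs to a compact set $\mathcal Q$ of matrices satisfying $Q\succeq I$. Let $P(\Theta)$ be the stabilizing Riccati solution, and let
$$K(\Theta)=-(I+B^\top PB)^{-1}B^\top PA$$
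be the optimal gain. A learner chooses $u_t$ as a measurable function of $Q$, its observations and a random seed. It may know $T$. For a given $Q$, its expected regret is
$$\operatorname{Reg}(\Theta)=\mathbb E_\Theta\sum_{t=1}^Tc_t-T\operatorname{tr}P(\Theta).$$

A pre-trained model is often used for objectives that are chosen later. Some of our results describe this as follows.

**Assumption 3.** The matrix $Q\in\mathcal Q$ is random, with a bounded Lebesgue density on the symmetric matrices. It is independent of the systems, the model set and the pre-training data.

Three quantities compare a hypothesis $\Theta$ with a system $\Theta'$:
$$e(\Theta,\Theta')=\left\|(\Theta'-\Theta)\begin{bmatrix}I\\K(\Theta)\end{bmatrix}\right\|_F,\qquad b(\Theta,\Theta')=\|B'-B\|_F,$$
$$h(\Theta,\Theta')=\frac{\|K(\Theta')-K(\Theta)\|_F^2}{e(\Theta,\Theta')^2+1/T}.$$
Informally, playing $K(\Theta)$ on $\Theta'$ reveals the mistake after about $1/e^2$ steps. The regret paid by then, or by the end of the horizon, is about $h$. Deliberate exploration reveals the mistake at a cost of about $1/b^2$.

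### 2.3 Algorithm description

Let $z_t=(x_t^\top,u_t^\top)^\top$, and define
$$V_s=I+\sum_{t\le s}z_tz_t^\top,\qquad\hat\Theta_s=\sum_{t\le s}x_{t+1}z_t^\top V_s^{-1},$$
$$\mathcal C_s=\{\Theta\in\mathcal X:\|(\Theta-\hat\Theta_s)V_s^{1/2}\|_F^2<C_{\rm conf}\log T\}.$$
This confidence set does not use the pre-trained model. Prior knowledge enters through a *budget* $\varphi:\mathcal X\to[1,\infty)$, which specifies the regret we aim for on each system. The algorithm acts on a plausible system with nearly the smallest budget, and explores as much as that budget permits.

> **Algorithm 1: Certainty equivalent control with a regret budget**
>
> Input: budget $\varphi$, gain $K_0$, horizon $T$, constants $x_b,C_{\rm conf},C_\tau$.
>
> Set $\lambda=\lceil\log T\rceil$ and $\tau=\lceil C_\tau\log T\rceil$. Write $N_s=\sum_{t\le s}\sigma_t$. For $t=1,\dots,T$:
>
> 1. If $\|x_t\|^2>x_b^2\log T$, abort and use $u=K_0x$ at all remaining steps.
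> 2. Put $s=t-\lambda$. If $s\le\tau$ or $\mathcal C_s$ is empty, set $K_t=K_0$ and $\sigma_t=1$.
> 3. Otherwise choose $\Theta_t\in\mathcal C_s$ with $\varphi(\Theta_t)\le2\inf_{\mathcal C_s}\varphi$. Set $K_t=K(\Theta_t)$ and $\sigma_t=\mathbf 1\{N_s<\tau\varphi(\Theta_t)\}$.
> 4. Play $u_t=K_tx_t+\sigma_tg_t$, with a fresh $g_t\sim\mathcal N(0,I)$.

> **Algorithm 2: Pre-training**
>
> Form the set $\mathcal C_T$ from each offline trajectory. Return the image $\hat{\mathcal S}$ of a map in $\mathfrak F$ that meets all these sets. If there is none, return the image of a fixed member of $\mathfrak F$.

The confidence sets are relatively open in $\mathcal X$, so both choices can be made measurably. In Algorithm 1, find the lowest level set $\{2^j\le\varphi<2^{j+1}\}$ that meets $\mathcal C_s$, and search a fixed countable dense subset of it. In Algorithm 2, search a countable dense subset of $\mathfrak F$.

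## 3 Regret Bounds

Assumption 1 is in force throughout. The constants $x_b,C_{\rm conf},C_\tau$ are fixed in Appendices B and C and depend only on $\mathcal X$, $K_0$ and $\mathcal Q$.

### 3.1 Achievable regret bounds

Call a budget *admissible* if, for all $\Theta,\Theta'\in\mathcal X$,
$$\varphi(\Theta)\,b(\Theta,\Theta')^2\le1\quad\Longrightarrow\quad\varphi(\Theta)+\varphi(\Theta')\ge h(\Theta,\Theta'). \tag{2}$$
For an arbitrary budget, call $\Theta$ a *competitor* of $\Theta'$ if $\varphi(\Theta)\le2\varphi(\Theta')$ and $\varphi(\Theta)b(\Theta,\Theta')^2\le1$. Define
$$\varphi^\sharp(\Theta')=\varphi(\Theta')+\sup\{h(\Theta,\Theta'):\Theta\text{ is a competitor of }\Theta'\}.$$
An admissible budget satisfies $\varphi^\sharp\le4\varphi$.

**Theorem 1.** *Fix $Q\in\mathcal Q$.*

*(a) For every budget $\varphi$ and every $\Theta^\star\in\mathcal X$, Algorithm 1 satisfies*
$$\operatorname{Reg}(\Theta^\star)\le C\varphi^\sharp(\Theta^\star)\log^2T.$$

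*(b) There is a constant $C_1$ such that, for every learner, the following budget is admissible:*
$$\varphi(\Theta)=C_1\big(1+\min\{\operatorname{Reg}(\Theta)_+,T\}\big). \tag{3}$$

Thus (2) is necessary up to constants and sufficient up to a factor $C\log^2T$. With a suitable budget, Algorithm 1 matches any given learner on all systems simultaneously, to within this factor and an additive $C\log^2T$.

### 3.2 Unknown misspecification with a fixed cost

For $0<\alpha\le1$, call $\mathcal S$ *$\alpha$-exciting* if
$$e(\Theta,\Theta')\ge\alpha\|\Theta'-\Theta\|_F\qquad\text{for all }\Theta,\Theta'\in\mathcal S.$$
This is a uniform, nonlinear counterpart of the excitation assumption of Lee, Rantzer and Matni.

**Theorem 2.** *Fix $Q\in\mathcal Q$ and $1\le M\le\sqrt T$.*

*(a) If $\mathcal S$ is $\alpha$-exciting, Algorithm 1 with the budget*
$$\varphi_M(\Theta)=M+\min\{T\delta(\Theta)^2,\;T/M\}$$
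*satisfies $\operatorname{Reg}(\Theta^\star)\le C\varphi_M(\Theta^\star)\log^2T$ for all $\Theta^\star\in\mathcal X$.*

*(b) Let Assumption 2 hold, and suppose a learner has regret at most $M$ at an interior point $\Theta_0$ of $\mathcal X$. For every $\delta>0$, its regret on some system within distance $\delta$ of $\Theta_0$ is at least*
$$c\min\{T\delta^2,T/M\}-CM.$$

*The constants do not depend on $M$ or $\delta$. In (b), $c$ also depends on the distance from $\Theta_0$ to the boundary of $\mathcal X$.*

Lee, Rantzer and Matni suggest removing their linear term by switching to learning from scratch, using a known bound on the misspecification. Part (b) shows that a worst-case guarantee requires such knowledge. If $M$ is polylogarithmic, some system in every fixed neighborhood of $\Theta_0$ incurs regret $T/\operatorname{polylog}T$.

### 3.3 Unknown misspecification with a random cost

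The difficult systems in Theorem 2(b) depend on the cost. For a model set of small dimension, any given system is difficult for only a small set of costs.

**Theorem 3.** *Let Assumptions 2 and 3 hold. For a model set $\mathcal S$, put*
$$\varphi_{\mathcal S}(\Theta)=\min\{1+T\delta(\Theta)^2,\;\sqrt T\}.$$

*(a) Suppose $\mathcal S$ has dimension $d<n$, and run Algorithm 1 with budget $\varphi_{\mathcal S}$. For every $\Theta^\star\in\mathcal X$ and $p\in(0,1)$, with probability at least $1-p$ over $Q$,*
$$\operatorname{Reg}(\Theta^\star)\le C\Big(\frac{\log T}{p}\Big)^{2/(n-d)}\varphi_{\mathcal S}(\Theta^\star)\log^2T.$$
*If $d\le n-2$, then also $\mathbb E_Q\operatorname{Reg}(\Theta^\star)\le C\varphi_{\mathcal S}(\Theta^\star)\log^4T$.*

*(b) There is a model set of dimension $n$ with the following property. For every learner and all sufficiently large $T$, some $\Theta^\star\in\mathcal X$ satisfies*
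$$\mathbb P_Q\big(\operatorname{Reg}(\Theta^\star)\ge cT^{1/4}\varphi_{\mathcal S}(\Theta^\star)\big)\ge c.$$

Part (a) needs no linear structure, no excitation condition and no knowledge of $\delta$. Its dependence on $\delta$ is optimal up to logarithms around interior points of $\mathcal X$, by Lemma 8 and Theorem 1(b).

### 3.4 The scaling law

We consider two settings.

- **Setting I.** Assumption 3 holds and $d\le n-2$.
- **Setting II.** The cost is fixed and $2\beta\le d\le n^2$. The class $\mathfrak F$ is restricted, also in Algorithm 2, to maps with $\alpha$-exciting image, where $\alpha\le1/2$.

Define the minimax regret
$$\mathfrak R(H,T)=\inf_{\text{learner}}\ \sup_{f,\mu}\ \mathbb E\operatorname{Reg}(\Theta^\star).$$
The expectation is over the offline data, the new system and, in Setting I, the cost.

**Theorem 4.** *Let Assumption 2 hold, and let $F$ exceed a constant depending only on $\mathcal X,\mathcal Q,d,\beta$. In either setting, for all $H\ge1$ and $T\ge3$,*
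$$c\,\Gamma(H,T)-C\le\mathfrak R(H,T)\le C\,\Gamma(H,T)\log^5T,$$
*where*
$$\Gamma(H,T)=1+\sqrt T\,\min\Big\{1,\frac{T^{d/(4\beta)}}{H}\Big\}^{\min\{1,\,2\beta/d\}}.$$
*Algorithms 1 and 2 attain the upper bound. The lower bound holds even if the $H$ offline systems are revealed exactly.*

Up to logarithms, the law has three regimes.

1. For $H\le T^{d/(4\beta)}$, pre-training does not improve on the worst-case order $\sqrt T$.
2. Beyond this point, regret falls as $TH^{-2\beta/d}$ if $d\ge2\beta$, and as $T^{1/2+d/(4\beta)}/H$ if $d\le2\beta$. The first rate comes from small model errors on typical systems. The second comes from rare systems that must be learned from scratch.
3. Regret becomes polylogarithmic at $H=T^{\max\{d/(2\beta),\,1/2+d/(4\beta)\}}$.

The exponents depend on the family only through $d/\beta$. They do not involve the number $n(n+m)$ of unknown matrix entries.

### 3.5 Proof sketch

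With high probability the true system remains in the confidence set. The selected budget is then at most twice the true budget, which limits the cost of exploration. At every step without exploration, the selected model is a competitor of the truth. Its squared gain error is therefore at most $\varphi^\sharp(\Theta^\star)(e^2+1/T)$, and the terms $e^2$ sum to $O(\log^2T)$. This gives Theorem 1(a). A two-point argument gives the converse, from which we derive all other lower bounds.

For a random cost, a fixed model error is attenuated by a factor $\eta$ in closed loop with probability $O(\eta^n)$. At each distance from the truth, a $d$-dimensional set contains only $O(\eta^{-d})$ errors that differ at this resolution. A union bound gives Theorem 3.

Finally, an entropy bound shows that pre-training leaves misspecification above $\epsilon$ with probability $O(\epsilon^{-d/\beta}/H)$. Averaging Theorems 2 and 3 against this tail gives Theorem 4.

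## 4 Example

Consider the linearized cartpoles of Lee, Rantzer and Matni, with cart mass $m_c$, pole mass $m_p$, pole length $l$, unit gravity and Euler step $1/4$. The varying entries of $[A\ \ B]$ are fixed multiples of
$$\frac{m_p}{m_c},\qquad\frac{m_c+m_p}{m_cl},\qquad\frac1{m_c},\qquad\frac1{m_cl}.$$
They determine the three physical parameters smoothly, so the family locally has dimension $d=3$, while $n=4$.

At $m_c=m_p=l=1$, the system is controllable and $\det A=7/8$. Assumptions 1 and 2 therefore hold on a small closed ball around it. The high probability bound of Theorem 3(a) applies to every system in this ball, including those with unmodeled viscous friction.

## 5 Conclusion

We determined how the minimax regret of adaptive LQR depends on the number of pre-training systems in two nonparametric settings. The analysis rests on a characterization of achievable regret bounds by pairs of systems.

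We have not determined the scaling law for random costs with $d\ge n-1$, or for fixed costs with $d<2\beta$. We also have not optimized the logarithmic factors or tracked the dependence of constants on the dimensions. The results are statistical: Algorithm 2 searches a nonparametric class, and we do not claim that it is computationally efficient.

## Appendix A. Preliminaries

For a system $\Theta$, write $\ell_t(\Theta)=\|u_t-K(\Theta)x_t\|^2$ and $L_k(\Theta)=\mathbb E_\Theta\sum_{t\le k}\ell_t(\Theta)$.

**Lemma 5.** *The following hold uniformly over $\mathcal X$ and $\mathcal Q$.*

*(a) We have $I\preceq P\preceq CI$. The maps $K$ and $e$ are bounded and Lipschitz, and*
$$\|K(\Theta')-K(\Theta)\|_F\le C\|\Theta'-\Theta\|_F\le C\big(e(\Theta,\Theta')+b(\Theta,\Theta')\big).$$

*(b) There are $r_0>0$ and $\gamma<1$ with the following property. Suppose a sequence of gains equals $K_0$ up to some time and afterwards stays within $r_0$ of $K(\Theta)$. Then every product of $j$ consecutive closed-loop matrices has norm at most $C\gamma^j$.*

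*(c) For every learner and every $k\le T/2$,*
$$\min\{L_k(\Theta),T/2\}-C\le\operatorname{Reg}(\Theta)\le CL_T(\Theta).$$

**Proof.** (a) The stabilizing Riccati solution is smooth on the open set of stabilizable pairs and positive definite $Q$. Compactness gives the bounds and the Lipschitz properties. The last inequality follows from
$$A'-A=(\Theta'-\Theta)\begin{bmatrix}I\\K(\Theta)\end{bmatrix}-(B'-B)K(\Theta).$$

(b) The matrix $A_{\rm cl}=A+BK(\Theta)$ satisfies $A_{\rm cl}^\top PA_{\rm cl}\preceq P-I\preceq(1-c)P$. Hence all sufficiently close gains contract the norm $\|P^{1/2}x\|$ by a common factor. For $K_0$, use its Lyapunov solution, which is continuous and therefore bounded on $\mathcal X$.

(c) If $L_T$ is finite, stability of $A_{\rm cl}$ makes the expected cost finite. So both inequalities are trivial when the expected cost is infinite. Otherwise, completing the square in the Riccati equation gives
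$$\sum_{t\le s}(\mathbb Ec_t-\operatorname{tr}P)=\sum_{t\le s}\mathbb E\big\|(I+B^\top PB)^{1/2}(u_t-Kx_t)\big\|^2-\mathbb E\,x_{s+1}^\top Px_{s+1}.$$
This proves the upper bound.

For the lower bound, let $s\le T$ be the last index with $\mathbb Ec_s\le\operatorname{tr}P+1$. If there is none, the regret is at least $T$. Otherwise $c_s\ge\|z_s\|^2$ implies $\mathbb E\,x_{s+1}^\top Px_{s+1}\le C$, so
$$\operatorname{Reg}\ge L_s-C+(T-s).$$
Either $s\ge k$ or $T-s\ge T/2$, and the claim follows. ∎

We also use an elementary Gaussian bound. If $X$ is Gaussian with variance $a$ and any mean, then
$$\mathbb E\exp(-X^2/2)\le(1+a)^{-1/2}. \tag{4}$$

## Appendix B. Estimation Error Bounds

Let $\mathcal F_t=\sigma(w_j,g_j:j\le t)$, which is trivial for $t\le0$. Put $q=n^2+4$ and $\omega=\max_{t\le T}(\|w_t\|+\|g_t\|)$. Choose $C_\omega$ so that $\omega\le C_\omega\sqrt{\log T}$ with probability at least $1-T^{-q}/3$.

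If the gains before time $t$ are as in Lemma 5(b), then $\|x_t\|\le C_0\omega$ for a constant $C_0$. We fix $x_b=C_0C_\omega$.

**Lemma 6.** *Suppose $u_t=K_tx_t+\sigma_tg_t$, where $K_t\in\{K_0\}\cup K(\mathcal X)$ and $\sigma_t\in\{0,1\}$ are $\mathcal F_{t-2}$-measurable. Define*
$$\Sigma_t=\begin{bmatrix}I\\K_t\end{bmatrix}\begin{bmatrix}I\\K_t\end{bmatrix}^\top+\sigma_t\begin{bmatrix}0&0\\0&I\end{bmatrix},\qquad W_s=\lambda I+\sum_{t=2}^s\Sigma_t.$$
*For suitable constants $C_{\rm conf}$ and $C_{\rm est}$, there is an event $\mathcal E$ of probability at least $1-T^{-q}$ on which $\omega\le C_\omega\sqrt{\log T}$ and the following holds. If $s\le T$ and $\max_{t\le s}\|x_t\|^2\le x_b^2\log T$, then $\Theta^\star\in\mathcal C_s$, and every $\Theta\in\mathcal C_s$ satisfies*
$$\|(\Theta-\Theta^\star)W_s^{1/2}\|_F^2\le C_{\rm est}\log T,\qquad N_s\|\Theta-\Theta^\star\|_F^2\le C_{\rm est}\log T. \tag{5}$$

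**Proof.** We intersect the bound on $\omega$ with two further events, each of probability at least $1-T^{-q}/3$.

Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011) gives, for each coordinate $i$, with probability at least $1-p$ and simultaneously for all $s$,
$$\Big\|V_s^{-1/2}\sum_{t\le s}z_tw_{t,i}\Big\|^2\le\log\det V_s+2\log(1/p).$$
We have $(\hat\Theta_s-\Theta^\star)V_s=\sum_{t\le s}w_tz_t^\top-\Theta^\star$. A union bound over coordinates therefore gives the first event, on which
$$\|(\hat\Theta_s-\Theta^\star)V_s^{1/2}\|_F^2\le C(\log\det V_s+\log T)\quad\text{for all }s. \tag{6}$$

For $t\ge2$, the vector $z_t$ is conditionally Gaussian with covariance $\Sigma_t$, given $w_{1:t-2}$ and $g_{1:t-1}$. Since $\|\Sigma_t\|\le C$, (4) shows that, for some $c>0$ and each unit vector $v$,
$$\exp\Big(\sum_{t=2}^s\big(c\,v^\top\Sigma_tv-\tfrac12(v^\top z_t)^2\big)\Big)$$
is a nonnegative supermartingale. Apply the maximal inequality and a union bound over a $T^{-2}$-net of the unit sphere with at most $(3T^2)^{n+m}$ points. This gives the second event, on which
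$$v^\top W_sv\le C(v^\top V_sv+\log T) \tag{7}$$
for all $s\le T$ and all $v$ in the net.

Now let $s$ be as in the statement. Then $\|V_s\|\le CT\log T$, so (6) gives $\Theta^\star\in\mathcal C_s$ once $C_{\rm conf}$ is large. Since also $\|W_s\|\le CT$, inequality (7) extends to all unit vectors with a larger constant.

For $\Theta\in\mathcal C_s$ we have $\|(\Theta-\Theta^\star)V_s^{1/2}\|_F^2\le4C_{\rm conf}\log T$ and $\|\Theta-\Theta^\star\|_F\le C$. Together with (7), this proves the first bound in (5). If $\sigma_t=1$, then $\Sigma_t\succeq cI$ because $K_t$ is bounded. Hence $W_s\succeq cN_sI$, which proves the second bound. ∎

## Appendix C. Proof of Theorem 1

### C.1 Upper bound

We first analyze Algorithm 1 with its abort step removed, on the same noise. Since $\lambda\ge2$, Lemma 6 applies. Choose $C_\tau\ge C_{\rm est}$ so large that $\|\Theta-\Theta^\star\|_F^2\le C_{\rm est}/C_\tau$ implies $\|K(\Theta)-K^\star\|\le r_0$, where $K^\star=K(\Theta^\star)$.

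**Success event.** Let $\mathcal A_t$ be the event that $\|K_j-K^\star\|\le r_0$ for all $\tau+\lambda<j\le t$. We show by induction that $\mathcal E\subseteq\mathcal A_t$. This is immediate for $t\le\tau+\lambda$.

For larger $t$, on $\mathcal E\cap\mathcal A_{t-1}$, the choice of $x_b$ gives $\|x_j\|^2\le x_b^2\log T$ for all $j\le t$. Lemma 6 then applies at $s=t-\lambda$, where $N_s\ge\tau$, and (5) gives $\mathcal A_t$. Consequently, on $\mathcal E$ the abort condition is never met and every confidence set used contains $\Theta^\star$.

**Steps with exploration.** On $\mathcal E$, we have $\varphi(\Theta_t)\le2\varphi(\Theta^\star)$ whenever $\Theta_t$ is selected. Considering the last step with $\sigma_t=1$ gives
$$N_T\le2\tau\varphi(\Theta^\star)+\lambda\le C\varphi(\Theta^\star)\log T.$$

**Steps without exploration.** If $\sigma_t=0$, then $N_{t-\lambda}\ge\tau\varphi(\Theta_t)$. On $\mathcal E$, (5) gives $\varphi(\Theta_t)b(\Theta_t,\Theta^\star)^2\le1$. Thus $\Theta_t$ is a competitor of $\Theta^\star$, and
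$$\|K_t-K^\star\|_F^2\le\varphi^\sharp(\Theta^\star)\big(e(\Theta_t,\Theta^\star)^2+1/T\big).$$
We have $W_t\preceq W_{t-\lambda}+C\lambda I\preceq CW_{t-\lambda}$. By (5) and concavity of $\log\det$,
$$e(\Theta_t,\Theta^\star)^2\le C\log T\cdot\operatorname{tr}(W_t^{-1}\Sigma_t)\le C\log T\cdot\log\frac{\det W_t}{\det W_{t-1}}.$$
These terms sum to at most $C\log^2T$.

Put $a_t=\|K_t-K^\star\|_F^2+\sigma_t$. The two cases show that $\sum_ta_t\le C\varphi^\sharp(\Theta^\star)\log^2T$ on $\mathcal E$. Since $a_t\le C$ always,
$$\mathbb E\sum_{t\le T}a_t\le C\varphi^\sharp(\Theta^\star)\log^2T. \tag{8}$$

**From gain errors to regret.** Set $x_j=0$ for $j\le1$. The event
$$\mathcal B_t=\mathcal A_t\cap\{\|x_{t-\lambda+1}\|^2\le x_b^2\log T\}$$
contains $\mathcal E$ and belongs to $\mathcal F_{t-\lambda}$. All gains and exploration decisions through time $t$ are also $\mathcal F_{t-\lambda}$-measurable. On $\mathcal B_t$, Lemma 5(b) therefore gives
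$$\mathbb E\big[\|x_t\|^2\mid\mathcal F_{t-\lambda}\big]\le C\gamma^{2(\lambda-1)}\log T+C\le C.$$
It follows that $\mathbb E[\mathbf 1_{\mathcal E}\ell_t(\Theta^\star)]\le C\,\mathbb Ea_t$.

Now restore the abort step. The trajectory is unchanged on $\mathcal E$. On every path, the state threshold and the stability of $K_0$ give $\ell_t(\Theta^\star)\le C(\log T+\omega^2)$. Since $\mathbb E\omega^4\le CT$, the Cauchy–Schwarz inequality bounds the contribution of $\mathcal E^c$ to $L_T$ by $CT^{3/2-q/2}\le C$. Combining this with (8) and Lemma 5(c) proves part (a). ∎

### C.2 Lower bound

**Lemma 7.** *There is a constant $k_0$ with the following property. Let $\Theta,\Theta'\in\mathcal X$, and abbreviate $e=e(\Theta,\Theta')$ and $b=b(\Theta,\Theta')$. If*
$$k\ge k_0,\qquad ke^2\le1,\qquad L_k(\Theta)\le k,\qquad b^2L_k(\Theta)\le1,$$
*then $L_k(\Theta)+L_k(\Theta')\ge ck\|K(\Theta')-K(\Theta)\|_F^2$.*

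**Proof.** Let $\mathbb P,\mathbb P'$ be the laws of $z_{1:k}$ under the two systems. Stability of the optimal closed loop gives $\mathbb E_\Theta\sum_{t\le k}\|x_t\|^2\le C(k+L_k(\Theta))$. By the chain rule,
$$\operatorname{KL}(\mathbb P\|\mathbb P')=\tfrac12\mathbb E_\Theta\sum_{t<k}\|(\Theta'-\Theta)z_t\|^2\le Ce^2k+b^2L_k(\Theta)\le C.$$
The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) states that every event $E$ satisfies $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12\exp(-\operatorname{KL}(\mathbb P\|\mathbb P'))$. Here this is at least a constant $c_1>0$.

Let $D=K(\Theta')-K(\Theta)$, and let $v$ be a top right singular vector of $D$. On every path,
$$\sum_{t\le k}\big(\ell_t(\Theta)+\ell_t(\Theta')\big)\ge\tfrac12\|D\|^2\sum_{t=2}^k(v^\top x_t)^2.$$
Given the past, $v^\top x_t$ is Gaussian with unit variance. By (4) and Markov's inequality, the last sum is at least $(k-1)/4$ except with $\mathbb P'$-probability at most $\exp(-(k-1)/5)$.

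Put $a=(k-1)\|D\|^2/16$ and $E=\{\sum_{t\le k}\ell_t(\Theta)\ge a\}$. Then
$$L_k(\Theta)+L_k(\Theta')\ge a\big(\mathbb P(E)+\mathbb P'(E^c)-\exp(-(k-1)/5)\big).$$
The right side is at least $ac_1/2$ when $k_0$ is large. ∎

**Proof of Theorem 1(b).** Suppose that (2) fails for the budget (3) at a pair $\Theta,\Theta'$. Set $k=\lfloor\frac12(e^2+1/T)^{-1}\rfloor$, so that $k\le T/2$ and $ke^2\le1$. Then
$$2C_1\le\varphi(\Theta)+\varphi(\Theta')<h\le2(k+1)\|K(\Theta')-K(\Theta)\|_F^2\le C(k+1).$$
For large $C_1$, this forces $k\ge k_0$.

At either system, Lemma 5(c) gives $\min\{L_k,T/2\}\le C\varphi/C_1$. For large $C_1$, the right side is smaller than both $k$ and $\varphi$. Since $k\le T/2$, we obtain $L_k\le C\varphi/C_1\le\min\{k,\varphi\}$ at both systems.

All hypotheses of Lemma 7 now hold, and it yields
$$ch\le L_k(\Theta)+L_k(\Theta')\le Ch/C_1.$$
This is a contradiction when $C_1$ is large. ∎

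By Lemma 5(c), regret is bounded below by $-C$. The budget (3) therefore also satisfies
$$\operatorname{Reg}(\Theta)\ge c\varphi(\Theta)-C. \tag{9}$$

## Appendix D. Proofs of Theorems 2 and 3

### D.1 Undetectable perturbations

Fix unit vectors $v_x\in\mathbb R^n$ and $v_u\in\mathbb R^m$, and define
$$\mathsf S_\epsilon(\Theta)=\Theta+\epsilon\,v_xv_u^\top[-K(\Theta)\ \ I].$$

**Lemma 8.** *Under Assumption 2, there is $\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(a) The map $\mathsf S_\epsilon$ moves points of $\mathcal X$ by at most $C\epsilon$ and has a 2-Lipschitz inverse.*

*(b) If $\varphi$ is admissible and $\Theta,\mathsf S_\epsilon(\Theta)\in\mathcal X$, then*
$$\varphi(\Theta)>\epsilon^{-2}\qquad\text{or}\qquad\varphi(\Theta)+\varphi(\mathsf S_\epsilon(\Theta))\ge cT\epsilon^2.$$

*(c) The average of a measurable admissible budget over any ball in $\mathcal X$ of radius $r\le\min\{\epsilon_0,T^{-1/4}\}$ is at least $cTr^2$.*

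**Proof.** Part (a) holds because $K$ is bounded and Lipschitz.

For (b), the pair $(\Theta,\mathsf S_\epsilon(\Theta))$ has $e=0$ and $b=\epsilon$. As in Simchowitz and Foster (2020), differentiate
$$P=Q+K^\top K+A_{\rm cl}^\top PA_{\rm cl},\qquad K+B^\top PA_{\rm cl}=0$$
along this perturbation at $\epsilon=0$. Here $\dot A_{\rm cl}=B\dot K$. By the second equation, the terms containing $\dot K$ cancel in the derivative of the first. Hence $\dot P=A_{\rm cl}^\top\dot PA_{\rm cl}$, so $\dot P=0$. The second equation then gives
$$\dot K=-(I+B^\top PB)^{-1}v_uv_x^\top PA_{\rm cl}.$$
The matrix $A_{\rm cl}=(I+BB^\top P)^{-1}A$ is uniformly invertible, so $\|\dot K\|_F\ge c$. Taylor's theorem on a compact neighborhood of $\mathcal X$ gives $h\ge cT\epsilon^2$ for small $\epsilon$. Now apply (2).

For (c), take $\epsilon=c'r\le r$, with $c'$ so small that $\mathsf S_\epsilon$ maps the concentric ball of radius $r/2$ into the given ball. Since $\epsilon^{-2}\ge T\epsilon^2$, part (b) gives $\varphi+\varphi\circ\mathsf S_\epsilon\ge cTr^2$ on the smaller ball. Integrate this inequality and change variables in the second term, using (a). ∎

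### D.2 Proof of Theorem 2

(a) Let $\Theta$ be a competitor of $\Theta^\star$. Then $b^2\le1/M$, so Lemma 5(a) gives $h(\Theta,\Theta^\star)\le CT/M$.

Next, apply the excitation condition to the points of $\mathcal S$ nearest to $\Theta$ and $\Theta^\star$. Since $e$ is Lipschitz,
$$\|\Theta-\Theta^\star\|_F\le C\big(e(\Theta,\Theta^\star)+\delta(\Theta)+\delta(\Theta^\star)\big).$$
Thus also $h\le C(1+T\delta(\Theta)^2+T\delta(\Theta^\star)^2)$. The smaller of the two bounds is at most
$$C\big(\varphi_M(\Theta)+\varphi_M(\Theta^\star)\big)\le C\varphi_M(\Theta^\star).$$
Theorem 1(a) completes the proof.

(b) The learner's budget (3) satisfies $\varphi(\Theta_0)\le2C_1M$. Take $\epsilon=c'\min\{\delta,M^{-1/2}\}$. For small $c'$, we have $\epsilon\le\epsilon_0$ and $\varphi(\Theta_0)\le\epsilon^{-2}$, and $\mathsf S_\epsilon(\Theta_0)$ lies in $\mathcal X$ within distance $\delta$ of $\Theta_0$. Lemma 8(b) and (9) give the claim. ∎

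### D.3 Anti-concentration of the optimal gain

**Lemma 9.** *Under Assumptions 2 and 3, for all distinct $\Theta,\Theta'\in\mathcal X$ and all $\eta>0$,*
$$\mathbb P_Q\big(e(\Theta,\Theta')\le\eta\|\Theta'-\Theta\|_F\big)\le C\eta^n.$$

**Proof.** Write $(\Theta'-\Theta)/\|\Theta'-\Theta\|_F=[D_A\ \ D_B]$. We may assume that $\eta$ is below a small constant and that the event is nonempty. Lemma 5(a) then gives $\|D_B\|_F\ge c$. Choose a row $u^\top$ of $D_B$ with $\|u\|\ge c$, and let $a^\top$ be the same row of $D_A$.

For $\Theta=[A\ \ B]$, put $G=(P^{-1}+BB^\top)^{-1}$. The gain and the Riccati equation become
$$K=-B^\top GA,\qquad Q=P-A^\top GA.$$
The event therefore implies $\|A^\top GBu-a\|\le\eta$.

Consider the linear map $G\mapsto A^\top GBu$ from the symmetric matrices to $\mathbb R^n$. Its adjoint sends $z$ to the symmetric part of $(Az)(Bu)^\top$, whose Frobenius norm is at least $\|Az\|\|Bu\|/\sqrt2\ge c\|z\|$. Thus the map has $n$ singular values bounded below by $c$. As $\|G\|\le C$, the event confines $G$ to a set of volume at most $C\eta^n$.

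It remains to pass from $G$ to $Q$. For two costs $Q_1,Q_2\in\mathcal Q$, we have $P_2^{-1}-P_1^{-1}=G_2^{-1}-G_1^{-1}$, and hence
$$P_1-P_2=P_1G_2^{-1}(G_1-G_2)G_1^{-1}P_2.$$
The outer factors are bounded, so $\|Q_1-Q_2\|_F\le C\|G_1-G_2\|_F$. Thus $Q$ is a Lipschitz function of $G$, and the costs in the event also have volume at most $C\eta^n$. The bounded density of $Q$ completes the proof. ∎

### D.4 Proof of Theorem 3(a)

Define
$$\kappa=\sup_{\Theta_0\in\mathcal S}\frac{\|\Theta_0-\Theta^\star\|_F^2}{e(\Theta_0,\Theta^\star)^2+1/T},\qquad\varphi^\star=\varphi_{\mathcal S}(\Theta^\star).$$

**A bound for every cost.** We claim that
$$\varphi_{\mathcal S}^\sharp(\Theta^\star)\le C(1+\kappa)\varphi^\star. \tag{10}$$
Let $\Theta$ be a competitor of $\Theta^\star$, and write $e=e(\Theta,\Theta^\star)$.

If $\varphi_{\mathcal S}(\Theta)=\sqrt T$, then $b^2\le T^{-1/2}$ and $\sqrt T\le2\varphi^\star$. Lemma 5(a) gives $h\le C\sqrt T\le C\varphi^\star$.

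Otherwise, some $\Theta_0\in\mathcal S$ satisfies $\|\Theta-\Theta_0\|_F^2\le2\varphi^\star/T$. Since $e(\cdot,\Theta^\star)$ is Lipschitz, the definition of $\kappa$ gives
$$\|\Theta-\Theta^\star\|_F^2\le C(1+\kappa)(e^2+\varphi^\star/T)\le C(1+\kappa)\varphi^\star(e^2+1/T).$$
This proves (10).

**The tail of $\kappa$.** Let $y\ge1$. If $\kappa>y$, some $\Theta_0\in\mathcal S$ at a distance $r\ge T^{-1/2}$ from $\Theta^\star$ has $e(\Theta_0,\Theta^\star)\le r/\sqrt y$. The possible distances lie in $O(\log T)$ dyadic intervals $(R/2,R]$.

For each interval, cover the corresponding shell of $\mathcal S$ by $\Lambda y^{d/2}$ balls of radius $R/\sqrt y$. Choose a point of the shell in each ball that meets it. These points do not depend on $Q$.

If $\Theta_0$ lies in this shell, one of the chosen points $\Theta_1$ is within $2R/\sqrt y$ of it. That point satisfies
$$e(\Theta_1,\Theta^\star)\le Cy^{-1/2}\|\Theta_1-\Theta^\star\|_F.$$
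Lemma 9 and a union bound give
$$\mathbb P_Q(\kappa>y)\le Cy^{-(n-d)/2}\log T. \tag{11}$$

Inverting (11) and applying (10) and Theorem 1(a) proves the high probability bound. If $d\le n-2$, integrating (11) up to the deterministic bound $\kappa\le CT$ gives $\mathbb E_Q\kappa\le C\log^2T$. This proves the bound in expectation. ∎

### D.5 Proof of Theorem 3(b)

Let $\bar\Theta$ be an interior point of $\mathcal X$, and define
$$\Theta_{a,\epsilon}=\bar\Theta+v_x[a^\top\ \ \epsilon v_u^\top],\qquad a\in\mathbb R^n.$$
Choose $r>0$ so that these systems belong to $\mathcal X$ whenever $\|a\|,|\epsilon|\le r$. The set $\mathcal S=\{\Theta_{a,0}:\|a\|\le r\}$ has dimension $n$.

Put $\epsilon=T^{-1/8}$ and fix $Q$. Then
$$\mathsf S_\epsilon(\Theta_{a,0})=\Theta_{a',\epsilon},\qquad a'=a-\epsilon K(\Theta_{a,0})^\top v_u.$$
For large $T$, the map $a\mapsto a'$ sends the ball of radius $r/2$ into the ball of radius $r$ and has a 2-Lipschitz inverse.

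By Lemma 8(b), the learner's budget (3) satisfies
$$\varphi(\Theta_{a,0})>T^{1/4}\qquad\text{or}\qquad\varphi(\Theta_{a',\epsilon})\ge cT^{3/4}-T^{1/4}.$$
Call a system *bad* for $Q$ if its regret is at least $c'T^{1/4}\varphi_{\mathcal S}$. By (9), for small $c'$ and large $T$, one of these two systems is bad. Consequently, for every $Q$,
$$\operatorname{vol}\{\|a\|\le r/2\}\le\operatorname{vol}\{\|a\|\le r:\Theta_{a,0}\text{ bad}\}+2^n\operatorname{vol}\{\|a\|\le r:\Theta_{a,\epsilon}\text{ bad}\}.$$
Average over $Q$ and apply Fubini's theorem. Some fixed system is then bad with probability at least $2^{-n}/(1+2^n)$. ∎

## Appendix E. Proof of the Main Result

Put $\nu=d/\beta$ and
$$\Phi(\epsilon)=T\epsilon^2\min\{1,\epsilon^{-\nu}/H\}.$$
This function increases up to $\epsilon=H^{-1/\nu}$ and is proportional to $\epsilon^{2-\nu}$ afterwards. Hence
$$\Gamma(H,T)=1+\max_{0<\epsilon\le T^{-1/4}}\Phi(\epsilon). \tag{12}$$

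### E.1 Upper bound in Theorem 4

Since $\Gamma(T^d,T)\le2$, we may discard trajectories and assume $H\le T^d$.

**Accuracy of pre-training.** Apply Lemma 6 to each offline trajectory, with $K_t=K_0$ and $\sigma_t=1$. As $d\le n^2$, the intersection $\mathcal E_{\rm pre}$ of the resulting events has probability at least $1-T^{-4}$.

On this event, the $i$th confidence set contains $\Theta^{(i)}$ and lies within
$$\eta=\sqrt{C_{\rm est}\log T/T}$$
of it. The true map $f$ is therefore feasible in Algorithm 2, and every $\Theta^{(i)}$ is within $\eta$ of $\hat{\mathcal S}$.

**Misspecification on the new system.** We use the counting argument of Blumer et al. (1987). Fix $\eta\le\epsilon\le\operatorname{diam}\mathcal X$. A bounded Hölder class on $[0,1]^d$ has an $\epsilon$-net $\mathfrak F_\epsilon$ in the uniform norm with $\log|\mathfrak F_\epsilon|\le C\epsilon^{-d/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

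Call a member of the net *consistent* if its image is within $2\epsilon$ of every $\Theta^{(i)}$. Let $U$ be the largest value, over consistent members $f'$, of
$$\mu\{\Theta:\operatorname{dist}(\Theta,\operatorname{im}f')>2\epsilon\}.$$
A union bound gives $\mathbb P(U>u)\le|\mathfrak F_\epsilon|\exp(-Hu)$, so $\mathbb EU\le(1+\log|\mathfrak F_\epsilon|)/H$.

On $\mathcal E_{\rm pre}$, the net point nearest to the map selected by Algorithm 2 is consistent. With $\delta=\operatorname{dist}(\Theta^\star,\hat{\mathcal S})$, it follows that
$$\mathbb P(\mathcal E_{\rm pre},\ \delta>3\epsilon)\le C\min\{1,\epsilon^{-\nu}/H\}.$$
Integrating this tail gives, for any $a\le1+\operatorname{diam}\mathcal X$,
$$\mathbb E\big[T\min\{\delta,a\}^2\big]\le C+9T\eta^2+C\int_{3\eta}^{\max\{a,3\eta\}}\Phi(\epsilon)\frac{d\epsilon}{\epsilon}\le C\Big(1+\sup_{\epsilon\le a}\Phi(\epsilon)\Big)\log T. \tag{13}$$

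**Setting I.** Run Algorithm 1 with budget $\varphi_{\hat{\mathcal S}}$. The cost is independent of $(\hat{\mathcal S},\Theta^\star)$, so Theorem 3(a) applies conditionally on them. Equations (12) and (13), with $a=T^{-1/4}$, bound the expected regret by $C\Gamma\log^5T$.

**Setting II.** The set $\hat{\mathcal S}$ is $\alpha$-exciting, so Theorem 2(a) applies. If $H\le T^{\nu/4}$, choose $M=\sqrt T$. The regret is then at most $C\sqrt T\log^2T\le C\Gamma\log^2T$.

Otherwise choose $M=1$. Since $\nu\ge2$, the maximum of $\Phi$ over all $\epsilon>0$ is $TH^{-2/\nu}=\Gamma-1$. Equation (13), with $a=\operatorname{diam}\mathcal X$, bounds the expected regret by $C\Gamma\log^3T$. ∎

### E.2 Lower bound in Theorem 4

We construct a random family whose law does not depend on $Q$. The argument therefore covers both settings.

**The family.** Let $\bar\Theta$ be an interior point of $\mathcal X$. Since $d\le n^2$, there is a linear isometry $\iota$ from $\mathbb R^d$ into the matrices of the form $[A\ \ 0]$. Fix $r>0$ so that the image of
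$$f_0(y)=\bar\Theta+r\,\iota(y)$$
lies in the interior of $\mathcal X$. Fix a smooth function $\psi$ supported in $(-1/2,1/2)^d$, with $0\le\psi\le1$ and $\psi(0)=1$.

Let $c_0\le\epsilon_0$ be a small constant, and let $\epsilon\le\min\{c_0,T^{-1/4}\}$. Put $J=\lfloor(c_0/\epsilon)^{1/\beta}\rfloor$, so that $J^d\ge c\epsilon^{-\nu}$. Divide the cube into $J^d$ equal cells with centers $y_j$, and define
$$f(y)=f_0(y)+\sum_j\xi_j\,\psi\big(J(y-y_j)\big).$$
Here the $\xi_j$ are independent and uniform on the ball of radius $\epsilon$ in $\mathbb R^{n\times(n+m)}$.

The summands have disjoint supports, so $f-f_0$ has Hölder norm and Lipschitz constant at most $C\epsilon J^\beta\le Cc_0$. For small $c_0$, the image of $f$ lies in $\mathcal X$. Moreover, for every $Q\in\mathcal Q$,
$$(r-Cc_0)\|y-y'\|\le\|f(y)-f(y')\|_F\le(r+Cc_0)\|y-y'\|,$$
$$e(f(y),f(y'))\ge(r-Cc_0)\|y-y'\|.$$
The second line uses that $f_0$ varies only the state matrix. Thus, for small $c_0$ and large $F$, the map $f$ belongs to $\mathfrak F$ and its image is $1/2$-exciting.

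**The distribution.** Let $N=\min\{J^d,H\}$. Give mass $1/(2H)$ to each of $f(y_1),\dots,f(y_N)$, and give the remaining mass to $f(0)=\bar\Theta$. The probability that the new system has an index $j\le N$ absent from the offline sample is
$$\frac N{2H}\Big(1-\frac1{2H}\Big)^H\ge\frac N{4H}\ge c\min\{1,\epsilon^{-\nu}/H\}.$$

Condition on $Q$, on all sampled indices, and on the offline systems and trajectories. If the new index $j$ is unseen, $\Theta^\star$ is uniform on the ball of radius $\epsilon$ around $f_0(y_j)$. Theorem 1(b), Lemma 8(c) and (9) show that the conditional expected regret is at least $cT\epsilon^2-C$. In every other case it is at least $-C$.

The regret averaged over the random family is therefore at least $c\Phi(\epsilon)-C$, and the supremum over $(f,\mu)$ is at least this average. If $T^{-1/4}\le c_0$, maximizing over $\epsilon$ and using (12) gives $\mathfrak R(H,T)\ge c\Gamma(H,T)-C$. For the remaining values of $T$, the quantity $\Gamma$ is bounded, and the inequality holds after enlarging $C$. ∎
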